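\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=0.9in]{geometry}
\usepackage{hyperref}

\newcommand{\I}{\mathrm{i}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\Re}{\operatorname{Re}}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]

\title[Global convergence of the complex-step Newton method]{The complex-step Newton method and its global convergence for polynomials with real roots}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Newton's method finds a root of a polynomial with only real roots from almost every real initial guess. We ask for which complex steps $h$ the two complex-step Newton methods keep this property. For the Jacobian method, degree $n\geq3$ and roots at mutual distance at least $\delta$, it holds for all such polynomials if and only if $h\leq h_n\delta$, where $h_n$ solves an explicit algebraic equation and $h_n\sim\pi/(3\log n)$. For the Jacobian-free method, with the correction of least modulus, it holds for all $h$ below an absolute constant $h_0$, regardless of the degree, separation and multiplicities of the roots. For initial guesses outside the interval spanned by the roots, the sharp bound is $h\leq1$, and the Jacobian-free iterates are then at least as accurate as Newton's. We do not determine whether $h_0$ can be taken equal to $1$.
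\end{abstract}

\maketitle

\section{Introduction}

This paper concerns the behaviour of the complex-step Newton method far from a root. The method replaces the derivative of a real analytic function $f$ by the quotient $\Im f(x+\I h)/h$ of \cite{LM,ST}, where $h>0$ is the complex step. It has two variants. The \emph{Jacobian method} is the iteration
\begin{equation}\label{eq:jac}
x_{k+1}=N_h(x_k),\qquad N_h(x)=x-h\frac{f(x)}{\Im f(x+\I h)}\ .
\end{equation}
The \emph{Jacobian-free method} \cite{KSPC,M} moves the unknown correction inside the function:
\begin{equation}\label{eq:free}
x_{k+1}=G_h(x_k),\qquad G_h(x)=x-u(x),\qquad \frac1h\Im f(x+\I h\,u(x))=f(x)\ .
\end{equation}
The last equation is nonlinear, and throughout $u(x)$ denotes its real solution of least modulus. Near a simple root this is the solution given by the implicit function theorem, which is the one used in \cite{M}. We consider scalar equations. Uncoupled systems reduce to these componentwise.

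Mitsotakis \cite{M} proved that both variants converge near a nonsingular root when $h$ is small enough, the first at least linearly and the second quadratically. He also stressed the importance of knowing which $h$ are admissible. His bound on $h$ and his neighborhood of the root depend on $f$ and are not quantified.

For the classical Newton method there is a well-known global theorem, going back to Barna \cite{B}; see also \cite{SU,W}. If all roots of a polynomial are real, then the iteration converges to a root from almost every real initial guess, although it can be chaotic on the exceptional set. It is natural to ask how large a complex step this theorem tolerates. We know of no previous result on this question. The closest work on modified iterations concerns the relaxed Newton method, for which Pal \cite{P} gives several convergent classes of polynomials.

The two variants lead to different answers. For simple roots, the Jacobian method is exactly Newton's method for a function with the same roots and real, generally non-integer, multiplicities. We show that for real-rooted polynomials it converges almost everywhere as soon as every root is attracting (Theorem~\ref{thm:localglobal}). In degree $n\geq3$ with root separation $\delta$, this leads to the sharp bound $h\leq h_n\delta$, where $h_n\sim\pi/(3\log n)$ (Theorem~\ref{thm:threshold}). The proof counts critical points by means of the symmetry about the real axis, an idea used for classical Newton maps by Hubbard, Schleicher and Sutherland \cite{HSS}.

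The Jacobian-free map $G_h$ is in general neither rational nor continuous, and near the critical points of $f$ it is not close to Newton's map, however small $h$ is. Nevertheless, its admissible steps do not depend on the polynomial. Convergence from every point outside the interval spanned by the roots holds for all real-rooted polynomials precisely when $h\leq1$ (Theorem~\ref{thm:outside}). Convergence almost everywhere holds for all of them when $h$ is below an absolute constant (Theorem~\ref{thm:ae}). The last proof bounds the escape rate from the chaotic region by a transfer operator, as in the theory of expanding maps with holes \cite{PY}. Its main ingredient is a weight for which the sum over preimages telescopes.

Section~\ref{sec:conv} contains the statements and proofs, first for the Jacobian method and then for the Jacobian-free method. Section~\ref{sec:ex} compares the two in examples.

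\section{Convergence}\label{sec:conv}

Unless stated otherwise,
$$f(x)=\prod_{j=1}^n(x-r_j),\qquad r_1\leq r_2\leq\dots\leq r_n\ .$$
Initial guesses are real, and measure means Lebesgue measure.

\subsection{The Jacobian method}

In this subsection and the next, the roots are simple and $n\geq3$. The polynomial $q(x)=(f(x+\I h)-f(x-\I h))/(2\I h)$ has degree $n-1$, and $N_h=x-f/q$. Partial fractions give
\begin{equation}\label{eq:weights}
N_h(x)=x-\Big(\sum_{j=1}^n\frac{w_j}{x-r_j}\Big)^{-1},\qquad
w_j=\frac{q(r_j)}{f'(r_j)}=\Re\prod_{k\neq j}\Big(1+\frac{\I h}{r_j-r_k}\Big)\ .
\end{equation}
Thus $N_h$ is the Newton map of $\prod_j|x-r_j|^{w_j}$. If no $w_j$ vanishes, it is a rational map of degree $n$ whose fixed points are the roots and $\infty$. Since $N_h'(r_j)=1-1/w_j$, the root $r_j$ is attracting exactly when $w_j>1/2$. We also need the borderline case.

\begin{lemma}\label{lem:flip}
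Suppose that all $w_k\geq1/2$, and that $w_j=1/2$ for $j=1$ or $j=n$. Then $N_h^2(r_j+\xi)=r_j+\xi-c\xi^3+O(\xi^4)$ with $c>0$. In particular, $r_j$ attracts a real neighborhood.
\end{lemma}

\begin{proof}
Put $a=\sum_{k\neq j}w_k/(r_j-r_k)$ and $b=\sum_{k\neq j}w_k/(r_j-r_k)^2$. The sum in (\ref{eq:weights}) is $1/(2\xi)+a-b\xi+O(\xi^2)$, so that
$$N_h(r_j+\xi)=r_j-\xi+4a\xi^2-(4b+8a^2)\xi^3+O(\xi^4)\ .$$
Composition gives $c=8(2a^2-b)$. The sum $a$ has at least two terms, all of the same sign. Hence $2a^2>\sum_{k\neq j}2w_k^2/(r_j-r_k)^2\geq b$.
\end{proof}

We shall use the following standard facts. The first two concern rational maps of degree at least two.
\begin{enumerate}
\item[(F1)] Every attracting or parabolic cycle attracts a critical point. Every Cremer point, and the boundary of every Siegel disk, lies in the closure of the union of the critical orbits \cite[\S\S8, 10, 11]{Mil}.
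\item[(F2)] At an attracting fixed point with nonzero multiplier, the inverse $\psi$ of the Koenigs linearizing map extends to a homeomorphism from a closed disk centered at $0$ into the basin. The image of the boundary circle contains a critical point \cite[Lemma 8.5]{Mil}.
\item[(F3)] Let $K$ be a compact, forward invariant, proper subset of the circle for a $C^2$ circle map. If $K$ contains no critical point and all its periodic points have multiplier of modulus greater than $1$, then $K$ is hyperbolic and has measure zero \cite{Mane}, \cite[Chapter III]{MS}.
\end{enumerate}

\subsection{Convergence of the Jacobian method}

We first show that local convergence at all the roots implies global convergence.

\begin{theorem}\label{thm:localglobal}
Let $f$ have $n\geq3$ roots, all real and simple, and let $h>0$. Assume that $w_1,w_n\geq1/2$ and that $w_j>1/2$ for $1<j<n$. Then every root attracts a real neighborhood, and the iteration (\ref{eq:jac}) is well-defined and converges to a root for all $x_0$ outside a closed set of measure zero.
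\end{theorem}

\begin{proof}
The first assertion follows from the multipliers and Lemma~\ref{lem:flip}. The map $N=N_h$ has $2n-2$ critical points on the Riemann sphere, counted with multiplicity. By (F1), each of $r_1$ and $r_n$ attracts at least one. We claim that every other root $r_j$ attracts at least two.

Let $(a,b)\subset(r_{j-1},r_{j+1})$ be the component containing $r_j$ of the open set of real points attracted to $r_j$. Then $N$ maps $(a,b)$ into itself and $\{a,b\}$ into itself. The endpoints are not roots, because every root attracts a real neighborhood. They are therefore not fixed, and so $N(a)=b$ and $N(b)=a$. It follows that $N'<0$ just inside both endpoints. Hence $N'$ has an even number of zeros in $(a,b)$, counted with multiplicity. If this number is positive, the claim holds.

Otherwise $N'(r_j)\neq0$, and (F2) provides a critical point $\psi(\zeta)$ attracted to $r_j$. With the normalization $\psi'(0)=1$, the map $\psi$ commutes with complex conjugation. If $\psi(\zeta)$ were real, then $\zeta$ would be real by injectivity. The segment $\psi([0,\zeta])$ would then lie in $(a,b)$, which contains no critical point. Thus $\psi(\zeta)$ and its conjugate are two distinct critical points attracted to $r_j$, and the claim is proved.

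We have accounted for $2+2(n-2)=2n-2$ critical points, so every critical orbit converges to a root. The closure of the union of these orbits is countable and contains no periodic point other than the roots. By (F1), all other cycles are repelling. Let $K$ be the set of points of the circle $\mathbb R\cup\{\infty\}$ whose orbits do not converge to a root. It includes the points whose orbits meet a pole. The set $K$ satisfies the hypotheses of (F3), and so has measure zero.
\end{proof}

The proof uses only the form (\ref{eq:weights}) of the map. It therefore applies also to the relaxed Newton map $x-\lambda f/f'$ with $0<\lambda<2$, for which $w_j=1/\lambda$.

To find the admissible steps, consider
$$\Phi(a)=\Re\prod_k(1+\I a_k)\quad\text{on the set}\quad \Delta=\Big\{a:\ a_k\geq0,\ \sum_k\arctan a_k\leq\frac\pi2\Big\}\ ,$$
in any finite number of variables. On $\Delta$ we have
\begin{equation}\label{eq:Phi}
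\frac{\partial\Phi}{\partial a_k}=-\Im\prod_{l\neq k}(1+\I a_l)\leq0\ ,
\end{equation}
with strict inequality if $a_l>0$ for some $l\neq k$. In particular, $\Phi\leq1$ on $\Delta$. The polynomial
$$\omega_n(h)=\Re\prod_{k=1}^{n-1}\Big(1+\frac{\I h}{k}\Big)$$
therefore decreases strictly from $1$ to $0$ while $\sum_{k<n}\arctan(h/k)$ increases from $0$ to $\pi/2$. We define $h_n$ to be the smallest positive solution of $\omega_n(h)=1/2$.

\begin{theorem}\label{thm:threshold}
Let $n\geq3$ and $\delta>0$, and consider the polynomials of degree $n$ whose roots are real and at mutual distance at least $\delta$.
\begin{enumerate}
\item[(i)] If $0<h\leq h_n\delta$, the conclusions of Theorem~\ref{thm:localglobal} hold for all of them.
\item[(ii)] If $h>h_n\delta$, then for one of them there is an interval in which the iteration (\ref{eq:jac}) converges to a root for only countably many $x_0$.
\end{enumerate}
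Moreover, $h_3=1$, $h_4=1/\sqrt2$ and $\lim_{n\to\infty}h_n\log n=\pi/3$.
\end{theorem}

\begin{proof}
(i) Put $\eta=h/\delta$. Group the factors of $w_j$ in (\ref{eq:weights}) according to the side of $r_j$ on which $r_k$ lies. The two products are $M_1e^{\I\Theta_1}$ and $M_2e^{-\I\Theta_2}$, with $M_1,M_2\geq1$. On either side, the $k$-th nearest root is at distance at least $k\delta$. Hence $0\leq\Theta_1,\Theta_2<\pi/2$. By symmetry we may assume that $\Theta_1\geq\Theta_2$, and that the first group has $p\geq1$ factors. By (\ref{eq:Phi}),
$$w_j=M_1M_2\cos(\Theta_1-\Theta_2)\geq M_1\cos\Theta_1\geq\Phi\Big(\eta,\frac\eta2,\dots,\frac\eta p\Big)\geq\omega_n(\eta)\geq\frac12\ .$$
If $1<j<n$, then $p<n-1$ and the third inequality is strict. Thus Theorem~\ref{thm:localglobal} applies.

(ii) Take first the roots $0,1,\dots,n-1$ and the step $\eta$, so that $w_1=\omega_n(\eta)$. For $\eta=h_n$, Lemma~\ref{lem:flip} gives a closed interval $V\subset(-1,1)$ around $0$ which $N_\eta^2$ maps into its interior. This remains true for $\eta$ slightly larger than $h_n$. For such $\eta$ we have $0<w_1<1/2$, so the root $0$ is repelling. An orbit starting in $V$ can then converge to a root only by landing on $0$, which happens for countably many $x_0$. Choose such an $\eta$ with $\eta<h/\delta$, and dilate by the factor $h/\eta$. The step becomes $h$, and the spacing of the roots exceeds $\delta$.

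Finally, $\omega_3(h)=1-h^2/2$ and $\omega_4(h)=1-h^2$. Since $\sum_{k<n}\arctan(h_n/k)<\pi/2$, we have $h_n\to0$. Hence the modulus of the product defining $\omega_n(h_n)$ tends to $1$, and its argument tends to $\pi/3$. This argument equals $h_n\sum_{k<n}1/k+O(h_n^3)$.
\end{proof}

\subsection{The Jacobian-free method}

From now on multiple roots are allowed. At a root we have $u=0$. Elsewhere, the left-hand side of the equation for $u$ in (\ref{eq:free}) is an odd polynomial in $u$. A unique real solution of least modulus therefore exists, unless this polynomial vanishes identically. That happens only when $f$ is even about $x$, hence for at most one \emph{exceptional point}.

The function $u$ is semialgebraic, and so it is of class $C^1$ outside a finite set \cite[Chapter 7]{vdD}. The iteration commutes with real affine changes of variable. By reflection, it will suffice to study points with $u(x)>0$.

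Let $0<h\leq1$. For $x$ not a root and $s>0$, define
$$\theta_j=\arctan\frac{s}{x-r_j},\quad \Theta=\sum_j\theta_j,\quad M=\prod_j\sec\theta_j,\quad P=\sum_j\sin^2\theta_j,\quad \alpha=\arcsin\frac hM\ .$$
Then $f(x+\I s)/f(x)=Me^{\I\Theta}$. As $s\to0$, we have $\Theta\to0$ and $\alpha\to\arcsin h$. As long as $|\Theta|<\alpha$, we have $|M\sin\Theta|<h$. Consequently,
\begin{equation}\label{eq:first}
h|u(x)|\ \text{is the first $s>0$ at which $|\Theta|=\alpha$, and $u(x)$ has the sign of $\Theta$ there.}
\end{equation}

\begin{lemma}\label{lem:mono}
Let $0<h\leq1$ and $u(x)>0$.
\begin{enumerate}
\item[(i)] If $z<x$ and $[z,x]$ contains no root, then $0<u(z)\leq u(x)$.
\item[(ii)] If $u$ is differentiable at $x$, then, at $s=hu(x)$,
\begin{equation}\label{eq:der}
(1-h)P\leq h\,u'(x)\,S\leq(1+h)P,\qquad S=\sum_j\sin\theta_j\cos\theta_j+P\tan\alpha\ .
\end{equation}
\end{enumerate}
\end{lemma}

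\begin{proof}
We have $s\,\partial_x\theta_j=-\sin^2\theta_j$, $s\,\partial_s\theta_j=\sin\theta_j\cos\theta_j$ and $d\alpha=-\tan\alpha\sum_j\tan\theta_j\,d\theta_j$. Hence
$$s\,\partial_x\Theta=-P,\qquad s\,\partial_x\alpha=\tan\alpha\sum_j\tan\theta_j\sin^2\theta_j,\qquad s\,\partial_s(\Theta-\alpha)=S\ .$$
Since $M^2-h^2\geq M^2-1\geq\tan^2\theta_j$, we have $\tan\alpha\,|\tan\theta_j|\leq h$. Thus $|s\,\partial_x\alpha|\leq hP$, and both $\Theta+\alpha$ and $\Theta-\alpha$ are nonincreasing in $x$ between the roots.

At the point $x$ we have $\Theta+\alpha>0$ for $0<s\leq hu(x)$, and $\Theta-\alpha\geq0$ for $s=hu(x)$. The same then holds at $z$, and (\ref{eq:first}) gives (i). Differentiating the identity $(\Theta-\alpha)(x,hu(x))=0$ gives (ii).
\end{proof}

\subsection{Convergence from outside the roots}

The restriction $h\leq1$ is not an artifact of this parametrization.

\begin{theorem}\label{thm:outside}
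\begin{enumerate}
\item[(i)] Let $0<h\leq1$, let $f$ have only real roots, and let $x_0>r_n$. Let $x_k$ be the iterates of (\ref{eq:free}), and $y_k$ the classical Newton iterates with $y_0=x_0$. Then $x_k$ is nonincreasing and
$$0\leq x_k-r_n\leq y_k-r_n\leq(1-1/n)^k(x_0-r_n)\ .$$
The symmetric statement holds for $x_0<r_1$.
\item[(ii)] For every $h>1$ there is an $n\geq3$ such that, for every real polynomial of degree $n$, the iterates of (\ref{eq:free}) satisfy $|x_k|\to\infty$ whenever $|x_0|$ is sufficiently large.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $x>r_n$, so that all $\theta_j$ are positive. At $s=h(x-r_n)$ we have $\Theta\geq\arctan h$ and $M\geq\sqrt{1+h^2}$. Hence $\alpha\leq\arctan h\leq\Theta$, and (\ref{eq:first}) gives $0<u(x)\leq x-r_n$.

Put $a_j=1/(x-r_j)$. For $0<s\leq hu(x)$ we have $\Theta<\pi/2$. Since $\Phi\leq1$ on $\Delta$,
$$\frac{d}{ds}\Im\prod_j(1+\I sa_j)=\sum_ja_j\Re\prod_{l\neq j}(1+\I sa_l)\leq\sum_ja_j=\frac{f'(x)}{f(x)}\ .$$
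Integration up to $s=hu(x)$ yields $u(x)\geq f(x)/f'(x)$. Therefore $r_n\leq G_h(x)\leq N_0(x)$, where $N_0=x-f/f'$. On $(r_n,\infty)$ we have $N_0'=ff''/f'^2\geq0$ and $f/f'\geq(x-r_n)/n$. The assertion follows by induction.

(ii) For $d\geq2$, let $p(\sigma)=\Im(1+\I\sigma)^{d+1}$. The positive critical points of $p$ are $\tan\frac{(2k-1)\pi}{2d}$ with $1\leq 2k-1<d$. They are nondegenerate, and the critical values are $(-1)^{k-1}\sec^d\frac{(2k-1)\pi}{2d}$. The first of these values, $\mu_d=\sec^d\frac{\pi}{2d}$, tends to $1$ as $d\to\infty$.

Choose the least $d\geq2$ with $\mu_d<h$. If $d\leq3$, then $p$ decreases to $-\infty$ after its first maximum. If $d\geq4$, then its second critical value is $-\sec^d\frac{3\pi}{2d}<-\mu_{d-1}\leq-h$. In both cases there is a $\sigma_0>0$ with $|p|<h$ on $[0,\sigma_0)$, $p(\sigma_0)=-h$ and $p'(\sigma_0)<0$. Since $p$ is odd, $-\sigma_0$ is the solution of least modulus of $p(\sigma)=h$, and it is simple.

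If $f$ has degree $n=d+1$, then $\Im f(x+\I\sigma x)/f(x)\to p(\sigma)$ locally uniformly as $|x|\to\infty$. Hence $hu(x)/x\to-\sigma_0$, and $G_h(x)/x\to1+\sigma_0/h>1$.
\end{proof}

\subsection{Convergence from almost every initial guess}

We turn to initial guesses between the roots. At a point with $u=u(x)>0$, all quantities will be evaluated at $s=hu$. We put
$$t_j=\frac{u}{x-r_j},\qquad \tau=\sum_jt_j^2,\qquad W=\frac{MP}{h^2}=M\sum_j\frac{t_j^2}{1+h^2t_j^2}\ ,$$
so that $\tan\theta_j=ht_j$. No constant in this subsection depends on $f$, $n$, $x$ or $h$.

For the classical Newton correction one has $u'=\tau$. The next lemma shows that this is nearly true for $u$ when $W$ is bounded. When $W$ is large it gives a weaker estimate, which depends on the choice of the solution of least modulus.

\begin{lemma}\label{lem:est}
Let $0<h\leq1/2$ and $u(x)>0$. In the statements about $u'$, assume that $u$ is differentiable at $x$.
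\begin{enumerate}
\item[(i)] If $W\leq L$ and $2Lh^2\leq1$, then $\sum_jt_j=1+O(h^2)$ and $u'=\tau+O(h)$, with constants depending only on $L$.
\item[(ii)] For every integer $m\geq2$ there is a $c_m>0$ such that $u'\geq c_mW^{1-1/m}$ whenever $W\geq1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have $\sin^2\theta_j\leq P\leq h^2L\leq1/2$, and so $\tau\leq2L$. It follows that $M=1+O(h^2)$, $P=h^2\tau+O(h^4)$ and $\Theta=\alpha=h+O(h^3)$. Both $\theta_j$ and $\sin\theta_j\cos\theta_j$ equal $ht_j+O(h^3|t_j|^3)$, and $\sum_j|t_j|^3\leq\tau^{3/2}$. Hence $\sum_jt_j=1+O(h^2)$ and $S=h+O(h^3)$. Now use (\ref{eq:der}).

(ii) In this part $C$ denotes constants depending only on $m$. Since $\sec^2\theta\geq\exp(\sin^2\theta)$, we have $M\geq e^{P/2}$. Thus $P^m\leq CPM\leq CW$, that is,
\begin{equation}\label{eq:PW}
P\leq CW^{1/m}\ .
\end{equation}
Let $\varphi(\lambda)=\Theta(x,\lambda hu)$, so that $\varphi'(1)=\sum_j\sin\theta_j\cos\theta_j$. Lemma~\ref{lem:mono} shows that $u'$ and $S$ are positive. Using (\ref{eq:der}) and $\tan\alpha\leq2h/M$, we obtain
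\begin{equation}\label{eq:inv}
\frac1{u'}\leq\frac{2hS}{P}\leq\frac{2h}{P}|\varphi'(1)|+\frac{4P}{W}\ .
\end{equation}

We estimate $\varphi$ on $[1-\ell,1]$, where $\ell=\frac12W^{-1/m}\leq\frac12$. The function $s\,\partial_s\log M=\sum_j\sin^2\theta_j$ increases with $s$. On this interval, therefore,
$$M(x,\lambda hu)\geq\lambda^PM\geq e^{-2\ell P}M\geq M/C$$
by (\ref{eq:PW}). From (\ref{eq:first}) we get
$$|\varphi(\lambda)|\leq\alpha(x,\lambda hu)\leq\frac{Ch}{M}=\frac{CP}{hW}\ .$$
On the other hand, $\varphi(\lambda)=\sum_j\Im\log(1+\I\lambda ht_j)$, and so for $\lambda\geq1/2$
$$|\varphi^{(m)}(\lambda)|\leq(m-1)!\sum_j\Big|\frac{ht_j}{1+\I\lambda ht_j}\Big|^m\leq(m-1)!\sum_j|2\sin\theta_j|^m\leq CP\ .$$
Taylor's formula and the equivalence of norms on polynomials of degree less than $m$ give the interpolation inequality
$$|\varphi'(1)|\leq C\big(\ell^{-1}\max|\varphi|+\ell^{m-1}\max|\varphi^{(m)}|\big)\ ,$$
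with maxima over $[1-\ell,1]$. Hence $h|\varphi'(1)|/P\leq CW^{1/m-1}$. Together with (\ref{eq:PW}) and (\ref{eq:inv}), this proves (ii).
\end{proof}

A \emph{gap} is an open interval $(r,r')$ between consecutive distinct roots. A point $x$ of this gap with $u(x)>0$ \emph{overshoots} if $G_h(x)<r$. With
$$A=\frac{u}{x-r},\qquad B=\frac{u}{r'-x}\ ,$$
this means that $A>1$. Note that $A$ and $-B$ are among the $t_j$. We first dispose of the overshooting points for which $\tau$ is close to $1$.

\begin{lemma}\label{lem:trap}
There is an absolute constant $\varepsilon\in(0,1/64]$ with the following property. If $0<h\leq\varepsilon$, and $x\in(r,r')$ overshoots with $\tau\leq1+\varepsilon$, then $|G_h(z)-r|\leq\frac12|z-r|$ for all real $z$ with $|z-r|\leq x-r$.
\end{lemma}

\begin{proof}
Normalize so that $r=0$ and $x=1$, and write $f(z)=zg(z)$. Then $1<A^2\leq1+\varepsilon$, and the roots of $g$ satisfy
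$$\sum(1-r_j)^{-2}=(\tau-A^2)/A^2\leq\varepsilon\ .$$
In particular, they satisfy $|1-r_j|\geq8$. Since $W\leq\tau e^{h^2\tau/2}\leq2$, Lemma~\ref{lem:est}(i) gives $A(1+g'(1)/g(1))=\sum_jt_j=1+O(h^2)$. Thus $g'(1)/g(1)=O(\varepsilon)$. For complex $|\zeta|\leq3$,
$$\Big|\frac{g'(\zeta)}{g(\zeta)}-\frac{g'(1)}{g(1)}\Big|\leq\sum\frac{|\zeta-1|}{|\zeta-r_j|\,|1-r_j|}\leq8\varepsilon\ .$$
Hence, for real $0<|z|\leq1$ and $|t|\leq2$, we have $g(z+\I htz)/g(z)=1+O(\varepsilon h)$, and
$$\frac{\Im f(z+\I htz)}{hf(z)}=\frac1h\Im\big[(1+\I ht)(1+O(\varepsilon h))\big]=t+O(\varepsilon)\ .$$
Fix $\varepsilon$ so that the last error is smaller than $1/2$. Then this expression equals $1$ for some $t\in[1/2,3/2]$, and for no $t\in[-2,2]$ outside that interval. Therefore $u(z)/z\in[1/2,3/2]$.
\end{proof}

With this $\varepsilon$, we call an overshooting point \emph{wild} if $\tau>1+\varepsilon$. For $0<\beta<1$, we define on each gap the integrable weight
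$$\rho(x)=(x-r)^{-\beta}+(r'-x)^{-\beta}\ .$$

\begin{lemma}\label{lem:key}
There are absolute constants $\beta\in(0,1)$ and $h_0\in(0,\varepsilon]$ with the following property. Let $0<h\leq h_0$, let $x\in(r,r')$ be a wild point at which $u$ is differentiable, and let $y=G_h(x)$. Then $G_h'(x)<0$ and
\begin{equation}\label{eq:key}
\frac{\rho(x)}{|G_h'(x)|}\leq\frac34\Big[(r-y)^{-\beta}-(r'-y)^{-\beta}\Big]\ .
\end{equation}
\end{lemma}

\begin{proof}
Put $X=A/(A-1)$ and $Y=B/(B+1)$, so that $r-y=u/X$ and $r'-y=u/Y$. Since $G_h'=1-u'$, both assertions follow from
\begin{equation}\label{eq:goal}
\Lambda:=\frac{A^\beta+B^\beta}{X^\beta-Y^\beta}\leq\frac34(u'-1)\ .
\end{equation}

Let $R=(A-1)(B+1)$. Then $X-Y=(A+B)/R$ and $XR=R+B+1$. Also, $A+B$ is at least $2\sqrt R$ and at least $B+1$. By concavity, $A^\beta+B^\beta\leq2^{1-\beta}(A+B)^\beta$ and $X^\beta-Y^\beta\geq\beta X^{\beta-1}(X-Y)$. Hence
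$$\Lambda\leq\frac{R^\beta}{\beta}\Big(\frac{2XR}{A+B}\Big)^{1-\beta}\leq\Lambda_\beta(R),\qquad\text{where}\quad \Lambda_\beta(Z)=\frac{Z^\beta}{\beta}\big(2+\sqrt Z\big)^{1-\beta}\ .$$
The function $\Lambda_\beta$ is increasing. The quotient $\Lambda_\beta(Z)/Z$ is decreasing in $Z$, and tends to $1$ as $\beta\to1$ for fixed $Z$. We fix $\beta<1$ such that $\Lambda_\beta(Z)\leq\frac54Z$ for all $Z\geq\varepsilon/2$.

We need two upper bounds for $R$. The first is
\begin{equation}\label{eq:square}
\tau-1\geq A^2+B^2-1=2R+(A-B-1)^2\geq2R\ .
\end{equation}
For the second, put $a=\sqrt{1+h^2A^2}\leq\sqrt2A$ and $b=\sqrt{1+h^2B^2}$. Then $W\geq ab(A^2/a^2+B^2/b^2)$, which is at least $2AB$ and at least $A/\sqrt2$. Thus $R\leq AB+A\leq2W$.

Now fix $m$ with $1-1/m>(1+\beta)/2$. Since $\Lambda_\beta(2W)=O(W^{(1+\beta)/2})$ as $W\to\infty$, there is an $L\geq1$ such that
$$\Lambda_\beta(2W)\leq\tfrac34\big(c_mW^{1-1/m}-1\big)\quad\text{for all $W\geq L$}\ .$$
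For $W\geq L$, the inequality (\ref{eq:goal}) follows from Lemma~\ref{lem:est}(ii).

Finally, choose $h_0\leq\varepsilon$ so small that Lemma~\ref{lem:est}(i) applies with this $L$ and gives $|u'-\tau|\leq\varepsilon/6$. If $W\leq L$, then (\ref{eq:square}) and $\tau-1>\varepsilon$ yield
$$\Lambda\leq\Lambda_\beta\Big(\frac{\tau-1}2\Big)\leq\frac58(\tau-1)\leq\frac34(u'-1)\ .\qedhere$$
\end{proof}

We can now prove Barna's theorem for the Jacobian-free method, in a quantitative form.

\begin{theorem}\label{thm:ae}
There are absolute constants $h_0>0$ and $C>0$ such that the following holds for every $0<h\leq h_0$ and every polynomial $f$ of degree $n\geq1$ with only real roots, simple or not. The iteration (\ref{eq:free}) is well-defined and converges to a root for almost every $x_0$. More precisely, for each $k\geq0$ and all $x_0$ outside a set of measure at most
$$Cn\,(3/4)^k\,(r_n-r_1)\ ,$$
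the iterates converge to a root $r$ and the errors $|x_j-r|$ are nonincreasing for $j\geq k$.
\end{theorem}

\begin{proof}
Take $\beta$ and $h_0$ from Lemma~\ref{lem:key}. Call a point \emph{good} if its orbit is well-defined and converges to a root with nonincreasing errors. The roots are good, and so are the points outside $[r_1,r_n]$, by Theorem~\ref{thm:outside}.

Fix a gap $(r,r')$, and let $H$ be the set of its points with $u>0$. By Lemma~\ref{lem:mono}, $H$ is empty or an interval with left endpoint $r$, and $u$ is nondecreasing on $H$. Thus $G_h$ is piecewise $C^1$ on $H$, and all its jumps are downward. Combining this with Lemma~\ref{lem:key}, we obtain the following observation.
\begin{enumerate}
\item[($*$)] Let $[z,x]\subset H$. If $z$ overshoots and every overshooting point of $[z,x]$ is wild, then $G_h$ is strictly decreasing on $[z,x]$. In particular, $x$ overshoots.
\end{enumerate}
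Indeed, $G_h$ starts below $r$, it cannot jump upward, and it has negative derivative wherever it is differentiable and below $r$.

Let $E_H$ be the set of $z\in H$ such that all $x\in H$ with $x\geq z$ are wild. It is an interval, possibly empty, and $G_h$ is injective on it by ($*$). We claim that every $z\in H\setminus E_H$ is good. There is a point $x\geq z$ of $H$ that is not wild. As long as the orbit of $z$ does not overshoot, it is nonincreasing and stays in $H\cup\{r\}$. If it never overshoots, its limit must be $r$, since $u$ is positive and nondecreasing on $H$. Otherwise it reaches a first overshooting point $z'\in(r,x]$. By ($*$), some overshooting point of $[z',x]$ is not wild. Lemma~\ref{lem:trap}, applied at that point, shows that from $z'$ on the distance to $r$ is at least halved at each step. This proves the claim.

Let $E$ be the union, over all gaps, of the intervals $E_H$ and of their counterparts for $u<0$. Every point outside $E$ is good or is the exceptional point.

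Consider a point $y$ in a gap $(a,b)$, and its preimages in $E$. None of them lies in $(a,b)$, because the step from a point of $E$ crosses a root. A preimage in a gap $(r,r')$ to the right of $y$ has $u>0$, so each such gap contains at most one. Except for finitely many $y$, the bound (\ref{eq:key}) applies to all of these preimages. Summed over all the gaps to the right of $y$, the brackets in (\ref{eq:key}) telescope to at most $(b-y)^{-\beta}$. In the same way, the gaps to the left contribute at most $(y-a)^{-\beta}$. Therefore
\begin{equation}\label{eq:transfer}
\sum_{x\in E,\ G_h(x)=y}\frac{\rho(x)}{|G_h'(x)|}\leq\frac34\,\rho(y)\ .
\end{equation}

Put $E_0=E$ and $E_{k+1}=E\cap G_h^{-1}(E_k)$. Changing variables on each of the finitely many $C^1$ pieces of $G_h|_E$ and using (\ref{eq:transfer}), we get $\int_{E_{k+1}}\rho\leq\frac34\int_{E_k}\rho$. Let $D=r_n-r_1$. We may assume that $D>0$, since otherwise $E$ is empty. We have $\rho\geq2D^{-\beta}$, and the integral of $\rho$ over any gap is at most $2D^{1-\beta}/(1-\beta)$. Hence the measure of $E_k$ satisfies
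$$|E_k|\leq\frac{nD}{1-\beta}\Big(\frac34\Big)^k\ .$$

If $x_0\notin E_k$, its orbit leaves $E$ for the first time at some index $j\leq k$. As $G_h$ is finite-to-one on $E$, the point $x_j$ is the exceptional point for only finitely many $x_0$. For all the others, $x_j$ is good. This proves the estimate with $C=1/(1-\beta)$. Letting $k\to\infty$ gives convergence almost everywhere.
\end{proof}

\section{Performance in examples}\label{sec:ex}

\subsection*{Equally spaced roots}

For $f(x)=x^3-x$, the multiplicities in (\ref{eq:weights}) are $w_1=w_3=1-h^2/2$ and $w_2=1+h^2$. The Jacobian method converges almost everywhere for all $h\leq1$. At $h=1$ the two outer roots have multiplier $-1$. For $h$ slightly larger, almost all orbits starting near them fail to converge. By the proof of Theorem~\ref{thm:threshold}, equally spaced roots are the worst case in every degree $n\geq3$. For Wilkinson's polynomial $\prod_{k=1}^{20}(x-k)$, the corresponding transition occurs at $h_{20}\approx0.31$.

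\subsection*{A multiple root}

For $f(x)=x^3$, the Jacobian method is
$$N_h(x)=x\,\frac{h^2-2x^2}{h^2-3x^2}\ .$$
Thus $|N_h(x)|>|x|$ for $0<|x|<h/\sqrt3$, and an orbit can converge to the root only by landing on it. For every $h>0$, this happens for only countably many initial guesses. No analogue of Theorem~\ref{thm:ae} can therefore hold for the Jacobian method.

For the same polynomial, the Jacobian-free method is $x_{k+1}=(1-t)x_k$, where $t$ is the solution of least modulus of $3t-h^2t^3=1$. At $h=1$ the contraction factor is $1-2\sin(\pi/18)\approx0.653$, compared with $2/3$ for Newton's method. For $h>2$ the only real solution $t$ is negative, and every nonzero initial guess diverges.

\section{Conclusions}

We studied how large the complex step may be if the complex-step Newton method is to converge globally on polynomials with real roots. For the Jacobian method and simple roots, attraction at every root implies convergence almost everywhere. In degree $n\geq3$ with root separation $\delta$, the sharp uniform bound is $h\leq h_n\delta$. For the Jacobian-free method with the correction of least modulus, one range $0<h\leq h_0$ serves all real-rooted polynomials. In that range, for any fixed $\eta>0$, the errors decrease monotonically after $O(\log n+\log(1/\eta))$ steps, except for a set of initial guesses of measure at most $\eta\,(r_n-r_1)$.

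The constant $h_0$ produced by our proof is very small, and we have not tried to compute it. Theorem~\ref{thm:outside} shows that it cannot exceed $1$, and that $1$ is the exact bound for initial guesses outside the roots. Whether convergence almost everywhere holds for all $h\leq1$ remains open.

\begin{thebibliography}{99}

\bibitem{B} B. Barna, \"Uber die Divergenzpunkte des Newtonschen Verfahrens zur Bestimmung von Wurzeln algebraischer Gleichungen I, II, \emph{Publ. Math. Debrecen} 3 (1953), 109--118, and 4 (1956), 384--397.

\bibitem{vdD} L. van den Dries, \emph{Tame Topology and O-minimal Structures}, Cambridge University Press, 1998.

\bibitem{HSS} J. Hubbard, D. Schleicher and S. Sutherland, How to find all roots of complex polynomials by Newton's method, \emph{Invent. Math.} 146 (2001), 1--33.

\bibitem{KSPC} Z. Kan, N. Song, H. Peng and B. Chen, Extension of complex step finite difference method to Jacobian-free Newton--Krylov method, \emph{J. Comput. Appl. Math.} 399 (2022), 113732.

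\bibitem{LM} J. N. Lyness and C. B. Moler, Numerical differentiation of analytic functions, \emph{SIAM J. Numer. Anal.} 4 (1967), 202--210.

\bibitem{Mane} R. Ma\~n\'e, Hyperbolicity, sinks and measure in one dimensional dynamics, \emph{Comm. Math. Phys.} 100 (1985), 495--524; erratum, 112 (1987), 721--724.

\bibitem{MS} W. de Melo and S. van Strien, \emph{One-Dimensional Dynamics}, Springer, 1993.

\bibitem{Mil} J. Milnor, \emph{Dynamics in One Complex Variable}, third edition, Princeton University Press, 2006.

\bibitem{M} D. Mitsotakis, The complex-step Newton method and its convergence, arXiv:2312.08395.

\bibitem{P} S. Pal, Relaxed Newton's method as a family of root-finding methods: dynamics and convergence, arXiv:2603.11591.

\bibitem{PY} G. Pianigiani and J. A. Yorke, Expanding maps on sets which are almost invariant: decay and chaos, \emph{Trans. Amer. Math. Soc.} 252 (1979), 351--366.

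\bibitem{SU} D. G. Saari and J. B. Urenko, Newton's method, circle maps, and chaotic motion, \emph{Amer. Math. Monthly} 91 (1984), 3--17.

\bibitem{ST} W. Squire and G. Trapp, Using complex variables to estimate derivatives of real functions, \emph{SIAM Rev.} 40 (1998), 110--112.

\bibitem{W} S. Wong, Newton's method and symbolic dynamics, \emph{Proc. Amer. Math. Soc.} 91 (1984), 245--253.

\end{thebibliography}

\end{document}
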